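# Blind Super-resolution from One Snapshot with an Unknown Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for blind super-resolution with source-dependent point spread functions (PSFs) assume that a subspace containing the PSFs is known. In this paper we show that this subspace can be learned from the snapshot being resolved. Suppose the PSFs are short filters from an unknown random subspace of dimension $s$, and about $r$ separated sources are placed at random, off the grid. Then a spectral initialization followed by projected gradient descent recovers every location and every PSF from $n\gtrsim sr\,\mathrm{polylog}(n)$ samples, in polynomial time and up to an error $\exp(-n^{\Omega(1)})$. Apart from the logarithmic factor, this many samples are necessary even when the subspace is given. The filter length must be polynomially large in $s$ and polynomially small in $n$.

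## 1. Introduction

In blind super-resolution one observes low-frequency samples of a sum of point sources, each blurred by its own unknown PSF, and seeks both the sources and the PSFs. The model is used in single-molecule microscopy and in multi-user communication.

The existing theory places the PSFs in a known $s$-dimensional subspace whose basis matrix has independent random rows [1–5]. Convex programs then recover $r$ separated sources from $sr\,\mathrm{polylog}(n)$ samples [3, 4]. The projected gradient method of Mao and Chen [1] converges linearly from about $s^2r^2$ samples, and later gradient methods need fewer iterations [5]. All of them require the basis, so the instrument must be calibrated beforehand. Guarantees that avoid a known subspace assume many observations [6–8], copies of one PSF that do not overlap [9], or one PSF with sources on a grid [10].

In contrast, we treat a single snapshot in which the sources are off the grid, their PSFs differ and overlap heavily, and the subspace is unknown. For short random PSFs, we prove that the sample complexity remains nearly linear in $sr$. The algorithm estimates the subspace from fourth-order statistics of the snapshot, locates the sources by a matched filter, and refines all unknowns by projected gradient descent.

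Section 2 states the problem and the algorithm. Section 3 gives the recovery guarantee, Section 4 proves it, and Section 5 concludes.

## 2. Algorithm

### 2.1 Problem formulation

Write $e(x)=e^{2\pi i x}$. Positions are measured in pixels on the circle $\mathbb R/n\mathbb Z$, and $|t|$ is the wrap-around distance to $0$. Frequencies are the integers $-n/2\le j<n/2$. Let $D_t=\mathrm{diag}(e(-jt/n))$ be the shift by $t$. We observe
$$
y=\sum_{k=1}^m D_{t_k}Bh_k\in\mathbb C^n, \tag{2.1}
$$
where $B\in\mathbb C^{n\times s}$ has rows $b_j^{\mathsf H}$. This is the model of [1, 3, 4], with centered frequencies and with the amplitudes absorbed into $h_k\in\mathbb C^s$.

Here $B$ is unknown as well. It must be restricted, since otherwise one source explains any $y$. We require the PSFs to be $W$ pixels long. With $f_t=D_t\mathbf 1$, this means
$$
B=W^{-1/2}\sum_{p=0}^{W-1}f_p\,c_p^{\mathsf H} \tag{2.2}
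$$
for unknown taps $c_p\in\mathbb C^s$. For convenience, $W$ divides $n$. Replacing $(B,t_k)$ by $(D_\theta B,t_k-\theta)$ leaves $y$ unchanged, so we seek the $t_k$ and $Bh_k$ up to one common shift.

### 2.2 Initialization

Let $\psi(x)=\exp(-1/(1-x^2))$ on $(-1,1)$ and $\psi=0$ elsewhere. Let $N$ be the power of two in $(n/64,n/32]$, and let $P=\lfloor n^{1/5}\rfloor$. We use two tapers: $\psi_j=\psi(2j/n)$, and $w_j\propto\psi(j/N)$ with $\sum_jw_j^2=n$. Put
$$
\tilde y=\mathrm{diag}(w)y,\qquad A=\mathrm{diag}(w)B .
$$
Let $\mathcal V_q$ be the space of $n\times s$ matrices with columns in $\mathrm{span}\{f_p:p\in\mathbb Z,\ |p|\le q\}$. Define the integer intervals $I_0=[-6N,6N]$, $I_1=[-N,N]$ and $I_2=[2N,4N]$. The norm $\|\cdot\|_{2,\infty}$ is the largest row norm.

The next four steps estimate $A$ from an arc $T$ of pixels.

**Step 1: trispectrum.** Form the image and its local spectra,
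$$
Y(t)=\frac1n\sum_j\psi_jy_je(jt/n),\qquad Y_j(t)=\sum_{|p|\le20W}Y(t+p)e(-jp/n).
$$
For $N\le d\le6N$ and $j,j'\in I_0$, put $(X_1,X_2,X_3,X_4)=(Y_j,Y_{j+d},Y_{j'+d},Y)$ and
$$
\hat S_d(j,j')=\frac{[X_1\bar X_2X_3\bar X_4]-[X_1\bar X_2][X_3\bar X_4]-[X_1\bar X_4][X_3\bar X_2]}{\psi_j\psi_{j+d}\psi_{j'+d}\psi_{j'}}+\xi_{d,j,j'} .
$$
Brackets denote averages over $t\in T$. The $\xi_{d,j,j'}$ are independent $\mathcal{CN}(0,n^{-20})$ variables, added only to simplify the analysis.

**Step 2: diagonals.** Let $v_d$ be a top eigenvector of the Hermitian part of $\hat S_d$, scaled to have mean square one.

**Step 3: phases.** Let $\gamma(a,b)$ be the average of $v_a(j)v_b(j+a)\overline{v_{a+b}(j)}$ over $j\in I_1$. For $p,q\ge1$ with $p+q\le4N$, let $\beta(p,q)$ be the unit complex number with the argument of
$$
\gamma(N+p,N+q)\,\overline{\gamma(N,N+p+q)} .
$$
Set $u_0=u_{4N}=1$. For $p=2N,N,N/2,\dots,1$, let $u_p$ be either square root of $\beta(p,p)u_{2p}$. For each remaining $p<4N$, in increasing order, write $p=a+b$ with $a$ the largest power of two below $p$, and set $u_p=u_au_b\overline{\beta(a,b)}$.

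**Step 4: subspace.** For $j\in I_1$ and $j'\in I_2$, put $\hat\Sigma(j,j')=\bar u_{d-N}v_d(j)$ with $d=j'-j$. Let $V$ contain the top $s$ right singular vectors of $\hat\Sigma$. Extend $\sqrt{s/(2N+1)}\,\hat\Sigma V$ by zero rows and multiply it by $\mathrm{diag}(w)$ to obtain $\hat A$. Minimize $\|A'-D_p\hat A\|_{2,\infty}$ over integers $p$ and $A'\in\mathcal V_{3P}$, and return the minimizing $A'$.

We run these steps on $T_1=\{t\in\mathbb Z:|t|\le n/8\}$ and on $T_2=T_1+\lfloor n/2\rfloor$, obtaining $A_1$ and $A_2$. Each estimate is used to find the sources far from its own arc.

**Step 5: locations.** Work on a grid of mesh $1/n$ pixel. Let $\theta^*$ maximize $\|A_1^{\mathsf H}D_\theta A_2\|$, and put $\chi_i(t)=\|A_i^{\mathsf H}D_t^{\mathsf H}\tilde y\|/n$. Define $\chi(t)=\chi_1(t)$ for $|t|>n/4$ and $\chi(t)=\chi_2(t+\theta^*)$ otherwise. Let $\Delta$ be the minimum separation of the sources. While some remaining grid point has $\chi\ge1/2$, record a maximizer of $\chi$ among the remaining points and delete all points within $\Delta/2$ of it. Call the recorded points $t_k^0$.

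**Remark 2.1.** Higher-order spectra are a classical tool for blind deconvolution [11]. Step 2 adapts the lag-product eigenvectors of Aizenbud, Landa and Shkolnisky [7]. It relies on the observation of Landa and Shkolnisky [8] that the trispectrum determines the diagonals of a covariance matrix up to phases. Both papers consider many observations, each containing one cyclically shifted signal. Step 3 is a dyadic form of bispectral phase recursion [11, 12].

### 2.3 Projected gradient descent method

For positions $t'=(t_k')$, write $\Psi_{t'}(E)=[D_{t_1'}E,\dots,D_{t_m'}E]$. The variable is $\Theta=(A',H',t')$ with $A'\in\mathcal V_{10P}$ and $H'=[h_1',\dots,h_m']$. We minimize
$$
f(\Theta)=\tfrac12\|\mathcal F(\Theta)-\tilde y\|^2,\qquad \mathcal F(\Theta)=\sum_kD_{t_k'}A'h_k',
$$
over the convex set $\mathcal M$ defined by
$$
\begin{gathered}
A_1^{\mathsf H}(A'-A_1)=0,\qquad \|\Psi_{t^0}(A'-A_1)\|\le c_1\sqrt n,\\
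\|h_k'\|\le2\kappa,\qquad |t_k'-t_k^0|\le c_1,\qquad \sum_k(t_k'-t_k^0)=0 .
\end{gathered}
$$
Here $\kappa$ bounds the amplitudes and $c_1$ is a small constant. As in [1], the constraints keep the iterates in a region where the loss is well behaved. Gradients and projections refer to the norm
$$
\|(E,Z,\vartheta)\|_\diamond^2=\frac ms\|E\|_F^2+n\|Z\|_F^2+n\|\vartheta\|^2 .
$$

**Algorithm 1.** Input: $y,s,W,\Delta,\kappa$.

1. Compute $A_1$ and $t^0$ by Steps 1–5, and set $\Theta_0=(A_1,0,t^0)$.
2. Iterate $\Theta_{\ell+1}=\mathcal P_{\mathcal M}(\Theta_\ell-\eta\nabla f(\Theta_\ell))$.
3. Read $\hat t_k$ and $\hat h_k$ from the last iterate. Let $\hat B$ minimize $\|\sum_kD_{\hat t_k}B'\hat h_k-y\|$ over matrices $B'$ whose columns are polynomials in $j$ of degree at most $100P$.

Every step is a linear algebra problem or a convex program of size polynomial in $n$.

## 3. Main results

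We analyze Algorithm 1 under the following model.

**Assumption 3.1.** The taps $c_p$ are independent $\mathcal{CN}(0,I_s)$ vectors.

**Assumption 3.2.** The locations are obtained from a uniform Poisson process with $r$ expected points by removing every point that has another point within $\Delta$ pixels. The $h_k$ are i.i.d., their law is unitarily invariant, and $1\le\|h_k\|\le\kappa$. The taps, the locations and the $h_k$ are independent.

**Remark 3.1.** This source model is close to the one simulated in [1]: random separated locations, a bounded dynamic range, and uniformly distributed coefficient directions. A separation of $\Delta$ pixels is $\Delta/n$ on the unit circle.

**Theorem 3.1.** There is an absolute constant $c_0$, and there are constants $C_0,c_1,c_2>0$ depending only on $\kappa$, with the following property. Suppose that Assumptions 3.1 and 3.2 hold, that $n,\Delta\ge C_0$, and that
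$$
n\ \ge\ \Delta\, s\,r\log^{c_0}n, \tag{3.1}
$$
$$
s^4\log^{c_0}n\le W\le n^{1/5},\qquad r\ge n/W. \tag{3.2}
$$
Then, with probability at least $1-n^{-10}$, Step 5 records exactly one point for each source, and there is a shift $\theta$ such that the following holds. For every $\varepsilon\in[\exp(-c_2n^{1/10}),1/2]$, after $O(sr\log(n/\varepsilon))$ iterations with $\eta=c_2/(sm)$,
$$
|\hat t_k-(t_k-\theta)|+\|\hat B\hat h_k-D_\theta Bh_k\|\le\varepsilon\qquad\text{for all }k .
$$

**Remark 3.2.** Even if $B$ and the locations are given, (2.1) is a linear system in $sm$ unknowns. Hence (3.1) with $\Delta=C_0$ is optimal up to its logarithmic factor. The exponents in (3.2) are not claimed to be optimal.

**Remark 3.3.** The condition $r\ge n/W$ selects the regime in which PSFs overlap. The theorem allows $W/(s\,\mathrm{polylog}\,n)$ of them to overlap at a typical pixel. Treating the whole tap space as the known subspace would give $Wm$ unknowns, which can far exceed $n$.

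**Remark 3.4.** For $s=1$ the problem is short-and-sparse deconvolution. For a random kernel and $n\ge\mathrm{poly}(W)$, Kuo et al. [10] recover on-grid sources at densities up to about $W^{-3/4}$ per pixel. Theorem 3.1 reaches density $1/\mathrm{polylog}(n)$ for separated off-grid sources.

## 4. Proofs

### 4.1 Preliminaries

Put
$$
\lambda=r/n,\qquad \delta=\lambda\Delta s+s^2/\sqrt W,\qquad \zeta=\delta/s .
$$
By (3.1) and (3.2), we have $\delta\le2\log^{-c_0/2}n$, $\lambda W\ge1$, $\Delta\le W\le P$ and $r\ge P^4$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$. The symbols $\lessapprox$ and $\tilde O(\cdot)$ also hide a fixed power of $\log n$ that does not depend on $c_0$. We take $c_0$ so large that $\tilde O(\sqrt\delta)=o(1)$. A quantity is *negligible* if it is at most $n^{O(1)}e^{-c\sqrt W}$.

Each random estimate below holds with probability $1-n^{-q}$ for any fixed $q$, after adjusting constants. Thus polynomially many of them hold together. Estimates involving a real shift extend from a fine grid to all shifts, because their Lipschitz constants are polynomial in $n$.

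Write $\Psi=\Psi_t$ for the true locations, and put $\Lambda=\mathrm{diag}(-2\pi ij/n)$ and $\tilde A=[A,\Lambda A]$. We use five standard facts.

**(F1) Matrix Bernstein inequality [13].** Let $X_i$ be independent positive semidefinite matrices of polynomial dimension, with $\|X_i\|\le a$ and $\|\sum\mathbb EX_i\|\le b$. Then $\|\sum(X_i-\mathbb EX_i)\|\lessapprox\sqrt{ab}+a$. Here and in Hoeffding's inequality, truncation lets the bound on the summands fail with probability $n^{-q}$.

**(F2) Coefficients [14].** Given the locations, the $h_k$ are independent, centered and subgaussian with constant $O(s^{-1/2})$. For fixed matrices $M_k$ and $M_{kl}$,
$$
\Big\|\sum_kM_kh_k\Big\|^2\lessapprox\frac1s\sum_k\|M_k\|_F^2,\qquad
\Big|\sum_{k\ne l}h_k^{\mathsf H}M_{kl}h_l\Big|^2\lessapprox\frac1{s^2}\sum_{k\ne l}\|M_{kl}\|_F^2 .
$$

**(F3) Large sieve [15].** If the $x_k$ are $1/Q$-separated modulo one and $j$ runs over $Q$ consecutive integers, then $\|[e(jx_k)]\|^2\le2Q$. In particular, $\|\Psi(E)\|\le\sqrt{2n}\,\|E\|_{2,\infty}$.

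**(F4) Locations.** The intensity is $\lambda_1=\lambda e^{-2\lambda\Delta}$. The pair density is at most $\lambda^2$, and equals $\lambda_1^2$ at distances above $2\Delta$. Every arc of length $O(W)$ contains $\tilde O(\lambda W)$ sources. Whether a point is kept depends only on the Poisson points within $\Delta$ of it. So for $L\ge W$, a sum of terms that each depend on an arc of length $O(L)$ splits into $O(1)$ families of independent blocks of length $O(L)$. Hoeffding's inequality then gives $m\asymp r$.

**(F5) Tapers.** The Fourier transforms of $\psi$, of $\psi^2$ and of their products with fixed polynomials decay like $e^{-c\sqrt{|x|}}$. By Poisson summation, the corresponding discrete kernels on $\mathbb R/n\mathbb Z$ do too. In particular, $K(t)=\frac1n\sum_jw_j^2e(jt/n)$ has this decay. It is even, $K(0)=1$, and $1-|K(t)|\gtrsim\min(1,t^2)$.

The rows $b_j=W^{-1/2}\sum_pe(jp/n)c_p$ are standard complex Gaussian vectors, with $\mathbb E\,b_{j+d}b_j^{\mathsf H}=\rho(d)I_s$ and $\rho(d)=W^{-1}\sum_pe(dp/n)$. We have $\frac1n\sum_d|\rho(d)|^2=1/W$, and $|\rho(d)|\lesssim1/W$ for $N\le d\le6N$. Gaussian tail bounds give
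$$
\|c_p\|,\ \|b_j\|\lessapprox\sqrt s,\qquad |b_j^{\mathsf H}b_{j'}|\lessapprox\sqrt s+s|\rho(j-j')| . \tag{4.1}
$$
Together with (F5), this yields
$$
\|f_x^{\mathsf H}\tilde A\|\le n^{O(1)}e^{-c\sqrt{|x|}}\qquad\text{for }|x|\ge2W. \tag{4.2}
$$

**Lemma 4.1.** Let $F=\frac1n\sum_ja_j\,g(b_{j+d_1},b_{j+d_2},b_{j+d_3})$, where $|a_j|\lesssim1$. Suppose $g$ is a polynomial of degree at most six in the real and imaginary parts, and $\mathbb E\|\nabla g\|^2\lesssim1$ at these arguments. Then $|F-\mathbb EF|\lessapprox W^{-1/2}$.

*Proof.* By the chain rule and Bessel's inequality, the squared norm of the gradient of $F$ in the taps is at most $\frac C{nW}\sum_j\|\nabla g(b_{j+d_1},b_{j+d_2},b_{j+d_3})\|^2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,F\lesssim1/W$. Hypercontractivity [16] gives $\|F-\mathbb EF\|_{L^q}\lesssim q^3W^{-1/2}$. Take $q\asymp\log n$. ∎

Applied entrywise, the lemma shows that, for all real $x$,
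$$
\tfrac1nA^{\mathsf H}D_x^{\mathsf H}A=K(x)I_s+\Gamma(x),\qquad\|\Gamma(x)\|_F\lessapprox s/\sqrt W . \tag{4.3}
$$
By (F5), $\Gamma(x)$ is negligible for $|x|>2W$.

### 4.2 Estimating the subspace

For a lag $d\in[N,6N]$, define
$$
\sigma_d(j)=b_j^{\mathsf H}b_{j+d}/\sqrt s,\qquad \phi_j=b_jb_{j+d}^{\mathsf H},
$$
and let $\langle X,X'\rangle=\mathrm{tr}(X^{\mathsf H}X')$. By (4.1), $|\sigma_d(j)|\lessapprox1$ and $\|\phi_j\|_F\lessapprox s$.

**Lemma 4.2.** Let $\alpha=\lambda_1\mathbb E\|h_k\|^4/(s+1)$. For $T=T_1$ or $T_2$,
$$
\frac{\hat S_d(j,j')}\alpha=(1+O(\lambda\Delta))\,\sigma_d(j)\overline{\sigma_d(j')}+(1+O(\lambda\Delta))\frac{\langle\phi_j,\phi_{j'}\rangle}s+\tilde O(\zeta).
$$
Outside an event of negligible probability, the array $\hat S$ coincides with one that depends only on $B$, on independent noise, and on the Poisson points and coefficients within $30W$ of $T$.

*Proof.* Condition on $B$. We first compute $\mathrm{cum}(y_j,\bar y_{j+d},y_{j'+d},\bar y_{j'})$. The $h_k$ have independent uniform phases, so two kinds of terms survive.

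In the first kind, all four factors come from one source. By unitary invariance these terms contribute
$$
\frac{n\lambda_1\mathbb E\|h_k\|^4}{s(s+1)}\Big(s\,\sigma_d(j)\overline{\sigma_d(j')}+\langle\phi_j,\phi_{j'}\rangle\Big).
$$
In the second kind, two sources each supply one conjugated and one unconjugated factor. After the products of second moments are subtracted, we obtain the same two expressions, each multiplied by $(\mathbb E\|h_k\|^2/s)^2$ and by a Fourier coefficient of the pair density minus $\lambda_1^2$. By (F4), these coefficients are $O(n\lambda^2\Delta)$. Thus the cumulant divided by $n\alpha$ has the stated form, without the last error term.

Let $Y^\circ(t)$ be $Y(t)$ with the sources farther than $2W$ from $t$ removed. By (F5), the difference is negligible. The variable $Y^\circ(t)$ depends only on the Poisson points within $3W$ of $t$ and their coefficients. So a joint cumulant of four values of $Y^\circ$ vanishes if two of the positions are more than $20W$ apart.

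When computing $\mathrm{cum}(X_1,\bar X_2,X_3,\bar X_4)$, we may therefore extend the sums defining $Y_j$ to the whole circle at negligible cost. This replaces $Y_j(t)$ by $e(jt/n)\psi_jy_j$. By shift invariance, only frequency $j'$ of $\bar X_4$ contributes. The result is
$$
n^{-1}\psi_j\psi_{j+d}\psi_{j'+d}\psi_{j'}\,\mathrm{cum}(y_j,\bar y_{j+d},y_{j'+d},\bar y_{j'}).
$$
The four taper values are bounded below, since $12N\le3n/8$.

It remains to bound the sampling error. By (4.1) and (F5), the vector multiplying each $h_k$ in $Y(t)$ has norm $\tilde O(\sqrt{s/W})$. In $Y_j(t)$ it has norm $\tilde O(\sqrt s)$, because the Dirichlet kernel has $L^1$ norm $O(\log n)$. Only $\tilde O(\lambda W)$ sources matter, so (F2) gives $|Y(t)|\lessapprox\sqrt\lambda$ and $|Y_j(t)|\lessapprox\sqrt{\lambda W}$. Hoeffding's inequality over blocks of length $O(W)$ bounds the error in the empirical cumulant by
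$$
\tilde O\big(\lambda^2W^{3/2}\sqrt{W/n}\big)=\tilde O(\lambda^2/\sqrt W)=\tilde O(\alpha\zeta).
$$
The added noise is smaller still.

Finally, replacing $Y$ by $Y^\circ$ shifts the mean of the Gaussian array $\hat S$ by a negligible amount. The two conditional laws are negligibly close in total variation, and a coupling proves the last claim. ∎

**Lemma 4.3.** For $i=1,2$ we have $A_i=D_{\theta_i}AG_i+E_i$, where $|\theta_i|\le6P$, the matrix $G_i$ is within $\tilde O(\delta)$ of a unitary matrix, and $\|E_i\|_{2,\infty}\lessapprox\delta$.

*Proof.* **Diagonals.** Give $I_0$ the uniform probability measure. Define $\Phi X=(\langle\phi_j,X\rangle)_{j\in I_0}$ for $X\in\mathbb C^{s\times s}$. Put $X_0=I_s/\sqrt s$ and let $\Pi$ be the projection onto $X_0$, so that $\sigma_d=\Phi X_0$.

The mean of $\Phi^*\Phi$ is $\mathcal I+s|\rho(d)|^2\Pi$. Apply Lemma 4.1 to the $s^4$ entries of $\Phi^*\Phi$ and to the $s^2$ entries of $\Phi^*\sigma_d$. This gives
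$$
\|\Phi^*\Phi-\mathcal I\|\lessapprox s^2/\sqrt W\le\delta,\qquad \|\Phi^*\sigma_d-X_0\|_F\lessapprox s/\sqrt W\le\zeta .
$$
By Lemma 4.2, the integral operator whose kernel is the Hermitian part of $\hat S_d/\alpha$ equals
$$
\mathcal S=\Phi(\Pi+s^{-1}\mathcal I)\Phi^*+\mathcal E .
$$
By (4.1), the average of $|\langle\phi_j,\phi_{j'}\rangle|/s$ over $j'$ is $\tilde O(1+s/W)$. Hence every row of the Hermitian kernel $\mathcal E$ has $L^1$ norm $\tilde O(\zeta)$. So $\mathcal E$ has norm $\tilde O(\zeta)$ on both $L^\infty$ and $L^2$. Also $\|\Phi(\Pi+s^{-1}\mathcal I)X\|_\infty\lessapprox\|X\|_F$. It follows that
$$
\|\mathcal S\sigma_d-(1+1/s)\sigma_d\|_\infty\lessapprox\zeta,\qquad \|\mathcal Sx\|_\infty\lessapprox\|x\|_2+\zeta\|x\|_\infty .
$$

All eigenvalues of $\mathcal S$ except the largest are at most $1/s+o(1)$, and $\|\sigma_d\|_2=1+\tilde O(\zeta)$. Thus the top eigenvalue is $1+1/s+\tilde O(\zeta)$, and $x=v_d-\omega_d\sigma_d$ satisfies $\|x\|_2\lessapprox\zeta$ for some $|\omega_d|=1$. The eigenvalue equation gives $\|x\|_\infty\lessapprox\zeta+\zeta\|x\|_\infty$. Therefore
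$$
\|v_d-\omega_d\sigma_d\|_\infty\lessapprox\zeta . \tag{4.4}
$$

**Phases.** By Wick's formula,
$$
\mathbb E\,\sigma_a(j)\sigma_b(j+a)\overline{\sigma_{a+b}(j)}=s^{-3/2}\big(s+O(s^3/W^2)\big).
$$
The main term pairs each row with itself, and every other pairing contains at least two factors $\rho$. Lemma 4.1 and (4.4) give
$$
\gamma(a,b)=s^{-1/2}\omega_a\omega_b\bar\omega_{a+b}+\tilde O(\zeta).
$$
Put $z_p=\omega_{N+p}\bar\omega_N\bar u_p$. Every pair used in Step 3 satisfies $u_pu_q=\beta(p,q)u_{p+q}$, and hence
$$
z_pz_q=z_{p+q}+\tilde O(\zeta\sqrt s).
$$

Set $z'_{4N}=z_{4N}$. For $p=2N,N,\dots,1$, let $z_p'$ be the square root of $z_{2p}'$ nearest to $z_p$. Taking a square root halves the previous angular error, so $z_p'-z_p=\tilde O(\zeta\sqrt s)$ at every power of two. Write $z_1'=e(\theta/n)$. A binary expansion has $O(\log n)$ terms, so
$$
z_p=e(p\theta/n)+\tilde O(\zeta\sqrt s)\qquad(0\le p\le4N).
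$$

**Subspace.** Let $B_1$ and $B_2$ consist of the rows of $D_\theta B$ in $I_1$ and $I_2$, and let $n_1=2N+1$. We have shown that
$$
\hat\Sigma=\omega\,B_1B_2^{\mathsf H}/\sqrt s+\tilde O(\zeta\sqrt s)\quad\text{entrywise},
$$
for some $|\omega|=1$. By Lemma 4.1, $B_i^{\mathsf H}B_i=n_1(I+\tilde O(\delta))$. So the main term has $s$ singular values near $n_1/\sqrt s$, and the error has spectral norm $\tilde O(\delta n_1/\sqrt s)$. By Wedin's theorem, $G=\omega B_2^{\mathsf H}V/\sqrt{n_1}$ is within $\tilde O(\delta)$ of a unitary matrix. Each row of $\sqrt{s/n_1}\,\hat\Sigma V-B_1G$ has norm $\tilde O(\zeta s)$. Hence $\|\hat A-D_\theta AG\|_{2,\infty}\lessapprox\delta$.

Some integer $p$ has $|p+\theta|\le1$. For this $p$, (4.2) shows that $D_{p+\theta}A$ is negligibly far from $\mathcal V_{3P}$. So the minimum in Step 4 is $\tilde O(\delta)$, which gives the stated decomposition. If $|\theta_i|>6P$, then (4.2) makes $D_{\theta_i}AG_i$ almost orthogonal to $\mathcal V_{3P}$. This would force $\|A\|_F\lessapprox\delta\sqrt n$, contradicting (4.3). ∎

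### 4.3 Locating the sources

Let $\nu=\frac1n\sum_jw_j^2(2\pi j/n)^2\asymp1$.

**Lemma 4.4.** The matrix $\frac1n\Psi(\tilde A)^{\mathsf H}\Psi(\tilde A)$ is within $O(1/\Delta)+o(1)$, in spectral norm, of the block diagonal matrix with blocks $\mathrm{diag}(I_s,\nu I_s)$.

*Proof.* Condition on the locations. The mean over $B$ has the stated diagonal blocks, because $w$ is even. By (F5) and separation, its off-diagonal part has norm $O(1/\Delta)$.

In the deviation from the mean, the blocks with $|t_k-t_l|>2W$ are negligible. Group the sources into arcs of length between $2W$ and $4W$. Up to a negligible error, the deviation is then cyclically block tridiagonal. So it suffices to bound its restriction to two adjacent arcs.

On these arcs the Gram matrix is $\sum_jx_jx_j^{\mathsf H}$, where
$$
x_j=w_j\,(e(jt_k/n))_k\otimes(1,2\pi ij/n)\otimes b_j,\qquad\|x_j\|^2\lessapprox\lambda Ws .
$$
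Split the frequencies into the $n/W$ residue classes modulo $n/W$. Within a class, the $W$ vectors $b_j$ are a unitary transform of the taps, so they are independent. The sources form $O(1)$ groups that are $1$-separated modulo $W$. By (F3), the mean of the sum over one class has norm $O(W)$. By (F1), its deviation is $\tilde O(W\sqrt{\lambda s})$. Summing over the classes gives $\tilde O(n\sqrt\delta)$. ∎

**Lemma 4.5.** Step 5 records exactly one point $t_k^0$ for each source, and
$$
|t_k^0-(t_k-\theta_1)|\lesssim\epsilon_0,\qquad\text{where }\epsilon_0=\Delta^{-1/2}+o(1).
$$

*Proof.* Fix $i$ and a grid point $t$ at distance at least $n/10$ from $T_i$. Put $x_k=t+\theta_i-t_k$. By Lemma 4.3,
$$
\tfrac1nA_i^{\mathsf H}D_t^{\mathsf H}\tilde y=G_i^{\mathsf H}\sum_kK(x_k)h_k+\sum_k\Big(G_i^{\mathsf H}\Gamma(x_k)+\tfrac1nE_i^{\mathsf H}D_{t_k-t}A\Big)h_k .
$$
Since $A_i\in\mathcal V_{3P}$, the sources with $|t_k-t|>20P$ contribute negligibly, by (4.2).

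Use the coupling of Lemma 4.2, and choose $\theta_i$ and $G_i$ as functions of $B$ and $A_i$. Given all locations, the remaining $h_k$ are then independent of $B$, $A_i$, $\theta_i$ and $G_i$. By (4.3) and Lemma 4.4,
$$
\sum_k\|\Gamma(x_k)\|_F^2\lessapprox\lambda s^2,\qquad
\big\|\tfrac1nE_i^{\mathsf H}D_t^{\mathsf H}\Psi(A)\big\|_F^2\lesssim\|E_i\|_F^2/n\lessapprox\delta^2 .
$$
By (F2), the second sum has norm $\tilde O(\sqrt\delta)$.

Next, (4.3) gives $\frac1n\|A_1^{\mathsf H}D_\theta A_2\|=|K(\theta+\theta_2-\theta_1)|+\tilde O(\delta)$. So $|\theta^*-\theta_1+\theta_2|\lessapprox\sqrt\delta$ by (F5). Consequently, at every grid point,
$$
\chi(t)=\|h_k\|\,|K(t+\theta_1-t_k)|+O(1/\Delta)+o(1),
$$
where $t_k-\theta_1$ is the shifted source nearest to $t$.

For large $C_0$, all points with $\chi\ge1/2$ lie within $\Delta/8$ of a shifted source, and every source has such points. Each recorded point deletes those of its own source and of no other. Maximality gives $|K(t_k^0+\theta_1-t_k)|\ge1-O(1/\Delta)-o(1)$, and (F5) finishes the proof. ∎

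### 4.4 The linearized problem

Let $H=[h_1,\dots,h_m]$, and let $Q$ have columns $q_k=h_k/\|h_k\|$. The matrices $q_kq_k^{\mathsf H}-I/s$ have Frobenius norm at most one. Their covariance is $1/(s(s+1))$ times the projection onto traceless Hermitian matrices. Since $m\gg s^2\log n$, (F1) gives
$$
QQ^{\mathsf H}=\frac ms(I+o(1)),\qquad
\Big\|\sum_k\vartheta_k\Big(q_kq_k^{\mathsf H}-\frac Is\Big)\Big\|_F^2\le\frac{(1+o(1))\,m}{s(s+1)}\|\vartheta\|^2 \tag{4.5}
$$
for all real $\vartheta$. In particular, $\|EH\|_F^2\asymp\frac ms\|E\|_F^2$ for every $E$.

**Lemma 4.6.** (i) Suppose that $E\in\mathcal V_{10P}$, or that the columns of $E$ are polynomials of degree at most $100P$. Then, uniformly in $E$,
$$
\Big|\sum_{k\ne l}\langle D_{t_k}Eh_k,D_{t_l}Eh_l\rangle\Big|\lessapprox\delta\,\frac ms\|E\|_F^2 .
$$
(ii) Uniformly in $E\in\mathcal V_{10P}$ and $|\theta|\le7P$,
$$
\sum_k\Big\|(D_\theta\tilde A)^{\mathsf H}\sum_{l\ne k}D_{t_l-t_k}Eh_l\Big\|^2\lessapprox\delta\, n\,\frac ms\|E\|_F^2 .
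$$

*Proof.* (i) Let $\{p_a\}$ be an orthonormal basis of the relevant column space, and put $\ell_j=\sum_a|p_a(j)|^2$. In both cases $\sum_j\ell_j\lesssim P$ and $\ell_j\lesssim P^2/n$. For polynomials this follows from Markov's inequality, which keeps a polynomial above half its maximum modulus at $\gtrsim n/P^2$ grid points.

The entries of the quadratic form are
$$
\sum_{k\ne l}(p_a^{\mathsf H}D_{t_l-t_k}p_b)\,\overline{h_k[i]}\,h_l[i'] .
$$
By (F2) and (F3), its squared Frobenius norm is
$$
\lessapprox\sum_{a,b}\sum_{k\ne l}|p_a^{\mathsf H}D_{t_l-t_k}p_b|^2\le2mn\sum_j\ell_j^2\lesssim mP^3 .
$$
This is $O((\delta m/s)^2)$, because $m\gtrsim P^4$.

(ii) Condition on $B$ and fix $\theta$. By (4.2), the terms with $|t_l-t_k|>20P$ are negligible, and we drop them. By (F4), Parseval's identity and (4.1), the mean of the form is at most
$$
\frac{C\lambda^2n}s\int_0^n\|\tilde A^{\mathsf H}D_xE\|_F^2\,dx\lessapprox\lambda^2n^2\|E\|_F^2\le\delta\,n\,\frac rs\|E\|_F^2 .
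$$
Group the indices $k$ into arcs of length $O(P)$. Each arc contributes a positive semidefinite form of norm $O(nP^3)$, since $\|\tilde A\|\lesssim\sqrt n$ by Lemma 4.1. By (F4) and (F1), the total has norm $\tilde O(\delta nr/s+nP^3)$. Finally, $P^3\le\delta r/s$. ∎

We now fix the shift and the basis. Let $\theta$ be the mean of the differences $t_k-t_k^0$, each taken near $\theta_1$. Let $U$ be a unitary matrix nearest to $G_1$. Until the last step of the proof, we replace
$$
(A,t_k,h_k)\quad\text{by}\quad(D_\theta AU,\ t_k-\theta,\ U^{\mathsf H}h_k).
$$
This preserves $\tilde y$, Lemma 4.4 and (4.5). Lemma 4.6 still applies, since $|\theta|\le7P$. Lemmas 4.3–4.5 and (F3) give
$$
\sum_k(t_k-t_k^0)=0,\qquad|t_k-t_k^0|\lesssim\epsilon_0,\qquad\|A_1-A\|\le\|\Psi(A_1-A)\|\lesssim\epsilon_0\sqrt n . \tag{4.6}
$$

For $\Xi=(E,Z,\vartheta)$ with $Z=[z_1,\dots,z_m]$, define the linearization
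$$
\mathcal J\Xi=\sum_kD_{t_k}g_k,\qquad g_k=Eh_k+Az_k+\vartheta_k\Lambda Ah_k .
$$

**Lemma 4.7.** If $E\in\mathcal V_{10P}$, $A_1^{\mathsf H}E=0$ and $\sum_k\vartheta_k=0$, then $\|\mathcal J\Xi\|\asymp\|\Xi\|_\diamond$.

*Proof.* Write $g_k=Eh_k+\tilde A\binom{z_k}{\vartheta_kh_k}$. In $\|\mathcal J\Xi\|^2$, the terms with $k\ne l$ are of three kinds, bounded by Lemma 4.6(i), Lemma 4.6(ii) and Lemma 4.4. Their total is at most $(O(1/\Delta)+o(1))\|\Xi\|_\diamond^2$.

Put $\Omega=\mathrm{diag}(\vartheta)$ and $R=EH+AZ+\Lambda AH\Omega$. It now suffices to show that $\|R\|_F\asymp\|\Xi\|_\diamond$. The upper bound is immediate.

Let $\Pi_A$ project onto the columns of $A$, and let $\Pi_Q$ project onto the rows of $Q$. Divide column $k$ of $R$ by $\|h_k\|\ge1$. Then multiply by $I-\Pi_A$ on the left and by $I-\Pi_Q$ on the right. The first two terms vanish. By Lemma 4.4, the least singular value of $(I-\Pi_A)\Lambda A$ is $\gtrsim\sqrt n$. Hence
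$$
\|R\|_F\gtrsim\sqrt n\,\|Q\Omega(I-\Pi_Q)\|_F .
$$
We have $\|Q\Omega\|_F=\|\vartheta\|$. Since $\sum_k\vartheta_k=0$, (4.5) gives
$$
\|Q\Omega\Pi_Q\|_F^2\le\frac{\|Q\Omega Q^{\mathsf H}\|_F^2}{\lambda_{\min}(QQ^{\mathsf H})}\le\frac{1+o(1)}{s+1}\|\vartheta\|^2 .
$$
Thus $\sqrt n\|\vartheta\|\lesssim\|R\|_F$, and so $\|EH+AZ\|_F\lesssim\|R\|_F$. Multiplying by $A_1^{\mathsf H}$ and using (4.6) gives $\sqrt n\|Z\|_F\lesssim\|R\|_F$. Finally, $\sqrt{m/s}\,\|E\|_F\lesssim\|EH\|_F\lesssim\|R\|_F$. ∎

### 4.5 Proof of Theorem 3.1

We verify on $\mathcal M$ a tangential cone condition of the kind used for Landweber iteration [17]. The constant $c_1$ is chosen small first. Then $C_0$ is chosen so large that $\epsilon_0$ is much smaller than $c_1$.

Expand $D_{t+x}=\sum_q(x\Lambda)^qD_t/q!$ and use $\|\Lambda\|\le\pi$. Whenever $|t_k'-t_k|\le1$ for all $k$, this gives
$$
\|(\Psi_{t'}(E)-\Psi_t(E))z\|\lesssim\|\Psi_t(E)\|\,\Big(\sum_k|t_k'-t_k|^2\|z_k\|^2\Big)^{1/2}. \tag{4.7}
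$$
The same holds with $t$ and $t'$ exchanged.

**A feasible target.** Let $\bar A$ be the projection of $A$ onto $\mathcal V_{10P}$. By (4.2), $\|\bar A-A\|\le e^{-c\sqrt P}$. Put
$$
G=(A_1^{\mathsf H}\bar A)^{-1}A_1^{\mathsf H}A_1,\qquad\Theta^\natural=(\bar AG,\ G^{-1}H,\ t).
$$
By (4.6), $G=I+O(\epsilon_0)$. By (4.6) and (4.7), $\Theta^\natural\in\mathcal M$. Its residual $\varrho=\|\mathcal F(\Theta^\natural)-\tilde y\|$ is at most $e^{-c\sqrt P}$.

**The nonlinear terms.** Let $\Theta\in\mathcal M$ and $\Xi=\Theta-\Theta^\natural=(E,Z,\vartheta)$. Then $\Xi$ satisfies the hypotheses of Lemma 4.7. Moreover, $\|\vartheta\|_\infty\le2c_1$ and $\|\Psi(E)\|\lesssim c_1\sqrt n$.

Let $\Theta'=(A',H',t')$ lie on the segment from $\Theta^\natural$ to $\Theta$. Stacking columns into vectors,
$$
\mathcal F'(\Theta')\Xi=\Psi_{t'}(E)h'+\Psi_{t'}(A')z+\Lambda\Psi_{t'}(A')(\vartheta_kh_k')_k .
$$
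We compare each term with the corresponding term of $\mathcal J\Xi$.

- By (4.7), the first term differs from $\sum_kD_{t_k}EG^{-1}h_k$ by $O(c_1\sqrt n(\|\vartheta\|+\|Z\|_F))$. By Lemma 4.6(i) applied to $E(G^{-1}-I)$, removing $G^{-1}$ costs $O(c_1\sqrt{m/s}\,\|E\|_F)$.
- For the second term, (4.6) and (4.7) give $\|\Psi_{t'}(A')-\Psi(A)\|\lesssim c_1\sqrt n$.
- For the third term, we also use $\|(\vartheta_k(h_k'-h_k))_k\|\lesssim c_1(\|\vartheta\|+\|Z\|_F)$.

Therefore $\|\mathcal F'(\Theta')\Xi-\mathcal J\Xi\|\lesssim c_1\|\Xi\|_\diamond$. Integrating along the segment,
$$
\|\mathcal F(\Theta)-\tilde y-\mathcal J\Xi\|\le Cc_1\|\Xi\|_\diamond+\varrho .
$$

**Convergence.** For small $c_1$, Lemma 4.7 now yields
$$
\langle\nabla f(\Theta),\Xi\rangle_\diamond\ge c\|\Xi\|_\diamond^2-C\varrho^2 .
$$
For any matrix $E'$ we have $\|\Psi_{t'}(E')h'\|\le2\kappa m\|E'\|_F$. Thus $\|\mathcal F'(\Theta)\|^2\lesssim sm$ on $\mathcal M$, and
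$$
\|\nabla f(\Theta)\|_\diamond^2\lesssim sm\,(\|\Xi\|_\diamond^2+\varrho^2).
$$
Projection onto $\mathcal M$ is nonexpansive. With $\eta=c_2/(sm)$ and $c_2$ small,
$$
\|\Theta_{\ell+1}-\Theta^\natural\|_\diamond^2\le(1-c\eta)\|\Theta_\ell-\Theta^\natural\|_\diamond^2+C\eta\varrho^2 .
$$
The initial error is $n^{O(1)}$. Hence, for any fixed $q$, the error falls below $\varepsilon n^{-q}$ within $O(sr\log(n/\varepsilon))$ iterations, for every $\varepsilon$ in the stated range.

**The PSFs.** Return to the original variables and put $G'=UG$. We have estimated $t_k-\theta$ and $G'^{-1}h_k$ to accuracy $\varepsilon n^{-q}$.

The columns of $D_\theta BG'$ are combinations of the functions $e(-jx/n)$ with $|x|\le8P$. By Taylor's theorem, they are within $n^{O(1)}e^{-P}$ of polynomials of degree $100P$. These polynomials fit $y$ with residual at most $\varepsilon n^{O(1)-q}$.

By (4.5) and Lemma 4.6(i), the final least squares problem has least singular value $\gtrsim\sqrt{m/s}$. The errors in $\hat t_k$ and $\hat h_k$ change this value by at most $n^{O(1)-q}$. Hence $\|\hat B-D_\theta BG'\|_F\le\varepsilon n^{O(1)-q}$. Taking $q$ large proves the theorem. ∎

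## 5. Conclusion

We have shown that blind super-resolution with short random PSFs needs no calibration of their subspace. One snapshot determines the subspace, the locations and the individual PSFs in polynomial time, at a source density within a polylogarithmic factor of the best possible. The analysis assumes noiseless data and separated random sources, and it stops at precision $\exp(-cn^{1/10})$. It remains open to remove these restrictions and to find the shortest snapshot that suffices for a given PSF length.
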